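\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Saturation of multi-carousel systems with known order queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one picker who moves freely between several bidirectional carousels, each with its own queue of i.i.d.\ orders of positive mean work. We prove that if the queues are known in advance, finitely many carousels saturate the picker: almost surely he can pick all but finitely many orders along a shortest route and without waiting. This gives the optimal throughput of such systems exactly. For orders of $n\ge2$ uniformly located items and zero handling time, twelve carousels suffice if $n\ge4$, three suffice if $n$ is sufficiently large, and two never do. With bounded look-ahead, no number of carousels suffices for these orders. For uniformly located single items with handling time $p\to0$, the number needed is asymptotic to $1/(4p)$, half of what bounded look-ahead requires.
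\end{abstract}

\section{Introduction}

A carousel is a closed loop of shelves that rotates to bring stored items to a picker. Since it can turn unattended, one picker is usually given several of them. While he collects an order at one machine, the others move to the first item of their next orders. Two design questions arise. How should the picker operate the carousels, and how many does he need in order to be fully occupied?

For one carousel, optimal routes are described in \cite{BP}, and the distribution of their length is derived in \cite{LZ}. When the picker alternates between two carousels, his waiting time obeys a Lindley-type recursion, which is analysed for single-item orders in \cite{PPF,VAW}; see also the survey \cite{LV}. Bossier, Vlasiou and Adan \cite{BVA} treat orders of several items. They compute the throughput of some given strategies by iterating a contraction, and simulate others. They leave the optimal strategy open, regard systems of more than two carousels as analytically out of reach, and quote the empirical rule that a picker is best given about two machines and at most four. Models with more stations, such as the machine repair model and the polling model of \cite{DPV}, evaluate a prescribed visiting rule under independent preparation and service times.

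Every strategy is subject to a simple bound. The best that can happen is that the picker collects each order along the shortest arc containing it and never waits. When the time to handle an item is negligible, this bound looks unattainable. Every queue contains long runs of orders that take almost no time to pick but lie far apart, and the picker must wait if such runs reach the heads of all queues together. However, the standard model assumes a backlog that is always present, so it is natural to let the picker read it. He can then advance through the queues at slightly different speeds and try to keep the runs from meeting. Runs of every length occur, so it is not clear that he can succeed for ever. (For the value of future information in another queueing problem, see \cite{SSX}.)

In this paper we show that he can. Suppose that the queues are known and that the picker chooses which carousel to visit next. Let $r^*$ be the least number of carousels with which he almost surely loses time on only finitely many orders. We prove that $r^*$ is finite for every order distribution with positive mean work. For the orders of \cite{BVA}, which consist of $n\ge2$ uniformly located items with zero handling time, we obtain
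\[
3\le r^*\le 24 \ \text{ for } n\ge2,\qquad r^*\le12 \ \text{ for } n\ge4,\qquad r^*=3 \ \text{ for all large } n .
\]
With $r^*$ or more carousels, the optimal throughput over all strategies is therefore exactly
\[
\frac{n}{n-H_n},\qquad H_n=1+\frac12+\dots+\frac1n ,
\]
and it is attained by always avoiding the biggest gap. Two carousels stay strictly below this value, and so does any number of carousels if the look-ahead is bounded. For the single-item model of \cite{PPF} with constant handling time $p$, we show that $r^*\sim1/(4p)$ as $p\to0$, whereas bounded look-ahead requires $\lceil 1+1/(2p)\rceil$ carousels. Thus knowledge of the queues replaces the longest rotation time by the mean rotation time.

The underlying problem is one of dependent percolation, akin to Winkler's clairvoyant scheduling problems \cite{Gr}. G\'acs \cite{Ga} proved that two sparse random binary sequences can, with positive probability, be delayed so that their ones never coincide. Basu and Sly \cite{BS} derived this from a general embedding theorem for two sequences. We need a statement of this kind for more than two sequences and prove it in full; the ideas borrowed from earlier work are identified in Appendix~\ref{app:sep}. The explicit bounds come from a separate parity argument, which makes the classical second moment method for oriented percolation \cite{CD} applicable.

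Our results concern the exact optimum. The order size from which we prove that three carousels suffice is far beyond practical values, and we do not determine $r^*$ for moderate $n$. The losses that we prove to be positive may be numerically small.

Section~\ref{s:prel} describes the model. Section~\ref{s:twelve} proves the explicit bounds, which have the shortest proof. Section~\ref{s:three} treats three and two carousels, Section~\ref{s:single} single-item orders, and Section~\ref{s:look} bounded look-ahead. The two longest proofs are in the appendix.

\section{Preliminaries}\label{s:prel}

There are $r$ carousels and one picker. As in \cite{BVA}, a carousel is a circle of length 1 that rotates at unit speed in either direction, and switching between carousels takes no time. Each carousel has its own infinite queue of orders, which must be picked in the given sequence. An order is a finite non-empty set of positions on the circle, and all orders are i.i.d. We speak of \emph{uniform orders of size $n$} if the positions are $n$ independent uniform points.

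The picker stays at a carousel from the first item of an order until the last. Handling the items of an order takes a fixed total time $p\ge0$, during which that carousel stands still. If $G$ is the length of the biggest gap between the items ($G=1$ for a single item), the order occupies the picker for at least
\[
A=p+1-G .
\]
We call $A$ the \emph{work} of the order and assume throughout that $\E[A]>0$. For uniform orders of size $n$, classical formulas for spacings give
\begin{equation}\label{eq:gap}
\E[G]=H_n/n,\qquad \p[G>\tfrac12]=n2^{1-n}.
\end{equation}

A \emph{strategy} prescribes which carousel the picker visits next and how the carousels rotate. Except in Section~\ref{s:look}, it may depend on the entire content of the queues. Number the orders in the sequence in which they are picked. Let $S_m$ be the time between the completions of orders $m-1$ and $m$, and let $A_m$ be the work of order $m$. Then $W_m=S_m-A_m\ge0$ is the time \emph{lost} on order $m$, by waiting or by a detour. The strong law, applied to each queue, shows that almost surely $(A_1+\dots+A_m)/m\to\E[A]$ under all strategies. Hence the throughput satisfies
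\begin{equation}\label{eq:bound}
\limsup_{m\to\infty}\frac{m}{S_1+\dots+S_m}
=\frac1{\E[A]+\liminf_m \frac1m(W_1+\dots+W_m)}\le\frac1{\E[A]} .
\end{equation}

We say that $r$ carousels \emph{saturate} the picker if, under some strategy, almost surely $W_m=0$ for all but finitely many $m$. Such a strategy attains the bound \eqref{eq:bound}. Additional carousels may be left unused, so this property holds for all $r$ from some value $r^*$ on. We say that $r$ carousels \emph{fall short} if there is a constant $c>0$ such that every strategy almost surely has throughput at most $1/(\E[A]+c)$.

Suppose that orders $l<m$ are consecutive orders $O,O'$ of one carousel. Between them the carousel must rotate at least the distance $\dist(O,O')$ between the two sets. Therefore every strategy satisfies
\begin{equation}\label{eq:loss}
W_{l+1}+\dots+W_m\ge \dist(O,O')-(A_{l+1}+\dots+A_{m-1}).
\end{equation}
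In all positive results we use the following routing. As soon as a carousel is released, it turns to the nearer endpoint of the biggest gap of its next order, which takes a preparation time $B_m\le\frac12$. The order is then picked without crossing this gap. In this case $W_m=(B_m-S_{l+1}-\dots-S_{m-1})^+$, so that
\begin{equation}\label{eq:nowait}
W_m=0\quad\text{whenever}\quad A_{l+1}+\dots+A_{m-1}\ge B_m .
\end{equation}

It remains to choose the visiting sequence, and it is enough to show that a suitable one exists almost surely. Indeed, the sequences with $W_m=0$ for all $m\ge m_0$ form a closed subset of $\{1,\dots,r\}^{\mathbb N}$. Taking the least $m_0$ for which this set is non-empty, and then its lexicographically first element, gives a measurable strategy.

\section{Twelve carousels}\label{s:twelve}

By \eqref{eq:nowait}, we want an order with work at least $\frac12$ between any two visits to a carousel. Different visiting sequences use the same orders, so the events that they succeed are strongly dependent. We remove most of this dependence by asking for more than we need, namely for a parity condition.

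\subsection{A parity lemma}

Let $\xi_c(k)$, for $1\le c\le4$ and $k\ge1$, be independent and uniform on $\{-1,1\}$. For a vector $z$ of four positive integers put $\xi(z)=\prod_c\xi_c(z_c)$. A \emph{path} is a sequence $\gamma(0)=0,\gamma(1),\gamma(2),\dots$ in $\Z^4$ with increments in $\{1,2\}^4$.

\begin{lemma}\label{lem:parity}
Almost surely there is a path with $\xi(\gamma(t))=-1$ for all sufficiently large $t$.
\end{lemma}

\begin{proof}
We first show that, for any two paths $\gamma$ and $\gamma'$, the signs $\xi(z)$ at the distinct non-zero points of their union are independent and uniform. It suffices that $\E\prod_{z\in F}\xi(z)=0$ for every finite non-empty set $F$ of such points. Split $F$ into disjoint sets $F_1\subset\gamma$ and $F_2\subset\gamma'$. Within each of these sets the $c$-th coordinates are distinct. If the expectation were not zero, every $\xi_c(k)$ would occur an even number of times, so $F_1$ and $F_2$ would have the same set of $c$-th coordinates for each $c$. Paths increase in all coordinates, so the first points of $F_1$ and $F_2$ would coincide. This is a contradiction.

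Now let $\gamma,\gamma'$ be independent random paths with i.i.d.\ uniform increments, independent of $\xi$. Let $M$ be the number of their common non-zero points, and put $\nu=\E[M]$. Write $b(m,j)=\binom mj2^{-m}$. Then $\p[\gamma(t)=\gamma'(s)]=b(t+s,2s-t)^4$. Since $\max_jb(m,j)\le\sqrt{2/(\pi m)}$, we have
\[
\nu\le\sum_{m\ge2}\sum_j b(m,j)^4\le\sum_{m\ge2}\Big(\frac2{\pi m}\Big)^{3/2}<0.82 .
\]
Both paths start afresh at each common point. Hence $\E\binom Mk=\nu^k$ and $\E[2^M]=1/(1-\nu)$.

Put $Z_T=2^T\,\p[\xi(\gamma(t))=-1\text{ for }1\le t\le T\mid\xi]$. The first paragraph gives $\E[Z_T]=1$ and $\E[Z_T^2]\le\E[2^M]$. By the Cauchy--Schwarz inequality, $\p[Z_T>0]\ge1-\nu$. These events decrease in $T$, so by K\"onig's lemma there is, with probability at least $1-\nu$, an infinite path on which all signs are $-1$. The event in the lemma thus has positive probability. It is a tail event, so its probability is one.
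\end{proof}

\subsection{The visiting sequence}

\begin{theorem}\label{th:twelve}
Suppose that the total work of $g$ independent orders is at least $\frac12$ with probability at least $\frac12$. Then $12g$ carousels saturate the picker. In particular, $r^*$ is finite. For uniform orders and any $p\ge0$, we have $r^*\le12$ if $n\ge4$ and $r^*\le24$ if $n\ge2$.
\end{theorem}

\begin{proof}
Divide the carousels into twelve \emph{units} of $g$ carousels. The $k$-th \emph{batch} of a unit consists of the $k$-th orders of its carousels, picked one after another. Call a batch \emph{long} if its total work is at least $\frac12$. Using auxiliary randomness if needed, give the batches independent uniform signs such that every batch with sign $-1$ is long.

Form three teams of four units, and choose a path for each team by Lemma~\ref{lem:parity}. The teams take turns cyclically. In the $t$-th turn of a team with path $\gamma$, the picker collects batch $\gamma_c(t)$ of each of its units $c$. For large $t$ the four signs have product $-1$, so the turn contains a long batch. If $\gamma_c(t+1)=\gamma_c(t)+2$, insert batch $\gamma_c(t)+1$ of unit $c$ between the turns of the two other teams that follow. Batches passed over in the first step of a path are picked at the very start.

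With finitely many exceptions, a complete turn of another team, and hence a long batch, now lies between any two consecutive batches of a unit. The first claim follows from \eqref{eq:nowait}.

A suitable $g$ exists by the law of large numbers. For uniform orders with $n\ge4$, we may take $g=1$ by \eqref{eq:gap}. For $n=2$ the variable $1-G$ is uniform on $[0,\frac12]$, so we may take $g=2$. Adding an item cannot decrease the work, so the same holds for $n=3$.
\end{proof}

\section{Three carousels}\label{s:three}

With three carousels, it is no longer enough that one of several queues supplies a long order. We will ensure that at most one queue at a time supplies a short one.

\subsection{Separating rare events}

Let $d\ge2$ and $0<\sigma\le\frac1{20}$. A \emph{$\sigma$-clock} is a map $x=(x_1,\dots,x_d):[0,\infty)\to[0,\infty)^d$ with $x(0)=0$, such that each $x_i(t)-t$ is Lipschitz with constant $\sigma$. It \emph{separates} sets $D_1,\dots,D_d$ of positive integers if
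\begin{itemize}
\item[(S1)] $x(t)\in\Z^d$ whenever $x_i(t)\in D_i$ for some $i$, and
\item[(S2)] $|t-s|\ge1/\sigma$ whenever $x_i(t)\in D_i$ and $x_j(s)\in D_j$ with $i\ne j$.
\end{itemize}

\begin{theorem}\label{th:sep}
There is an $\varepsilon(d,\sigma)>0$ with the following property. Suppose that the events $\{z\in D_i\}$, for $z\ge1$ and $1\le i\le d$, are independent and have probability at most $\varepsilon(d,\sigma)$.
\begin{itemize}
\item[(a)] For every integer $N\ge1$, with probability at least $1-\sigma$, some $\sigma$-clock with $x(N)=(N,\dots,N)$ separates the sets $D_i\cap[1,N]$.
\item[(b)] Almost surely, some $\sigma$-clock separates the sets $D_i$ after finitely many elements have been removed from them.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

\subsection{Three carousels suffice for large orders}

\begin{theorem}\label{th:three}
There is an absolute constant $\varepsilon_0>0$ such that three carousels saturate the picker whenever $\p[A<\frac12]\le\varepsilon_0$. Under the same condition, for every $N$, with probability at least $\frac{19}{20}$ the first $N$ orders of all three queues can be picked with $W_m=0$ for $4\le m\le3N$.
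\end{theorem}

\begin{proof}
Take $\varepsilon_0=\varepsilon(3,\frac1{20})$, and let $D_i$ be the set of places in queue $i$ that hold an order with work less than $\frac12$. Consider a clock given by Theorem~\ref{th:sep}(b). The finitely many removed elements will affect only finitely many visits, so we disregard them.

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the times at which $x_i(t)\in D_i$ for some $i$. By (S1), the vector $v=x(t_k)-x(t_{k-1})$ has positive integer entries. In stage $k$ we pick the next $v_i$ orders of queue $i$, for $i=1,2,3$. If there is a last stage, we continue cyclically after it.

Put $M=\max_iv_i$. The Lipschitz condition gives $M-v_i\le2M/21$, so $o=\sum_i(M-v_i)\le4M/21$. If $o>0$, then $M\ge11$ and $2o\le M-2$. The stage consists of $M$ rounds, each with one slot for each of the carousels $1,2,3$, in this sequence. In each of the rounds $2,4,\dots,2o$ we leave one slot empty, in such a way that carousel $i$ is omitted $M-v_i$ times.

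Call a slot \emph{void} if it is empty or holds an order listed in some $D_i$. Slots of the second kind occur only in the last round of a stage. We claim that two adjacent slots are never both void. Adjacent slots belong to different carousels and lie in the same round or in consecutive rounds. Rounds with an empty slot are at distance at least two from each other and from every last round. Thus both slots would be of the second kind. They would then correspond to the same time $t_k$, or to the two ends of a stage with $M=1$. Both cases contradict (S2).

Every visit to a carousel is followed by two slots of the other carousels. At least one of them holds an order with work at least $\frac12$, and \eqref{eq:nowait} applies. For the finite statement, use Theorem~\ref{th:sep}(a) and let the last stage end at time $N$.
\end{proof}

\subsection{Two carousels do not suffice}

\begin{theorem}\label{th:two}
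For uniform orders and $p<\frac12$, two carousels fall short. Consequently, there is an absolute constant $n_0$ such that $r^*=3$ for uniform orders of every size $n\ge n_0$ and every $p\in[0,\frac12)$.
\end{theorem}

\begin{proof}
The first $m$ visits form a word in $\{1,2\}^m$. Call two equal adjacent letters a \emph{repeat}. We treat words with few and with many repeats separately.

Put $\eta=(\frac12-p)/5$. For independent orders $O,O',O''$, the last of which has work $A''$, let $q=\p[\dist(O,O')\ge A''+\eta]$. This event occurs if $O$ and $O''$ lie within $\eta$ of one point and $O'$ lies within $\eta$ of the opposite point, so $q>0$. Choose $\kappa\in(0,\frac1{20}]$ so small that at most $2e^{qm/64}$ words have at most $\kappa m$ repeats.

Fix such a word and cut it into consecutive triples. For large $m$, at least $m/4$ of them are $121$ or $212$. These triples involve different orders. By \eqref{eq:loss}, each of them, independently and with probability $q$, forces a loss of at least $\eta$. By Chernoff's bound, fewer than $qm/8$ do so with probability at most $e^{-qm/32}$. A union bound and the Borel--Cantelli lemma show that almost surely, for large $m$, every word with at most $\kappa m$ repeats loses at least $\eta qm/8$.

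Next choose $\eta'>0$ with $\p[\dist(O,O')<\eta']\le\kappa/8$. Consider the first $m$ pairs of consecutive orders in each queue. Almost surely, for large $m$, fewer than $\kappa m/2$ of these $2m$ pairs are at distance less than $\eta'$. By \eqref{eq:loss}, every word with more than $\kappa m$ repeats then loses at least $\eta'\kappa m/2$.

The first claim now follows from \eqref{eq:bound}. The second follows from Theorem~\ref{th:three}, since $\p[A<\frac12]\le n2^{1-n}$ by \eqref{eq:gap}.
\end{proof}

\section{Single-item orders}\label{s:single}

For uniform orders of size one, the work equals $p>0$, and the preparation times of a carousel are i.i.d.\ and uniform on $[0,\frac12]$. Even a carousel that is always served at once needs a mean time $p+\frac14$ per order. The throughput is therefore at most $r/(p+\frac14)$, and $r$ carousels fall short if $r<1+1/(4p)$. This bound takes no account of random fluctuations. Nevertheless it is asymptotically exact.

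\begin{theorem}\label{th:single}
For uniform orders of size one, $\lim_{p\downarrow0}\,p\,r^*=\frac14$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

\section{Bounded look-ahead}\label{s:look}

A strategy has \emph{look-ahead} $\ell\ge1$ if the choice of the next carousel depends only on the orders already picked, on the first $\ell$ remaining orders of each queue, and possibly on independent randomisation. Cyclic service and service of the first ready carousel are examples.

\begin{theorem}\label{th:look}
Consider uniform orders and fix $\ell\ge1$. If $(r-1)p\ge\frac12$, cyclic service saturates the picker. If $(r-1)p<\frac12$, then $r$ carousels fall short within the class of strategies with look-ahead $\ell$.
\end{theorem}

\begin{proof}
The first claim is immediate from \eqref{eq:nowait}. For the second, put $\eta=(\frac12-(r-1)p)/(2r+1)$. Call the $k$-th order of a queue \emph{awkward} if all its items lie within $\eta$ of the point $k/2$ modulo 1. Suppose that $r+1$ awkward orders are picked in succession. Two of them are consecutive orders of one carousel, and by \eqref{eq:loss} the picker loses at least
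\[
\tfrac12-2\eta-(r-1)(p+2\eta)=\eta .
\]

Divide the picks into periods of $M=(r\ell+1)(r+1)$ picks. Given everything seen at the start of a period, the first $M$ unseen orders of all queues are awkward with probability $q=(2\eta)^{nrM}$. In that case at most $r\ell$ of the orders picked in the period are not awkward, so the period contains $r+1$ successive awkward orders. Whether it contains such a run is known at its end. By the strong law for bounded martingale differences, the periods with such a run almost surely have lower density at least $q$. Hence $\liminf_m\frac1m(W_1+\dots+W_m)\ge\eta q/M$.
\end{proof}

\begin{remark}
For $p=0$ the second case applies to every $r$. Thus, for uniform orders with $n\ge2$ and $r\ge r^*$, an optimal strategy exists, and every optimal strategy needs unbounded look-ahead.
\end{remark}

\newpage
\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{th:sep}}\label{app:sep}

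We group the elements of each $D_i$ into clusters on increasing scales. A cluster must be aligned with a suitable place, called a gate, in each of the other sets. The weight of a cluster measures how rare its gates are. Light clusters can be aligned by a small local change of the clock, while heavy ones are passed to the next scale. A stretch without gates is recorded as a new point on the next scale. The clock is then built from the largest scale downwards.

Gates, the distinction between light and heavy, the new points and the use of positive correlation all have counterparts in \cite{Ga}. Gaining probability from many independent trials, and letting exponents drift with the scale, are features of \cite{BS}. Weights that add under merging and are discounted with the scale appear in \cite{KSV,HSST}. To handle $d$ sets, we let only one of them have light clusters on any given scale.

Let $T_0$ be a large integer, and put
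\[
T_k=12^kT_0,\quad L_k=2^{T_k},\quad w_k=L_k^{11},\quad \pi_k=\exp(-L_k^{1/12}),\quad Q_k=\prod_{l<k}(T_l+1).
\]
Then $L_{k+1}=L_k^{12}$, $\pi_{k+1}=e^{-L_k}$ and $Q_{k+1}\le L_k$. We take $\varepsilon(d,\sigma)=\pi_0^2$. All numerical inequalities below hold for every $k\ge0$ once $T_0$ is large in terms of $d$ and $\sigma$. An index $i\in\{1,\dots,d\}$ is \emph{active} at level $k$ if $k\equiv i \pmod d$. Put $T^i_k=T_k$ if $i$ is active at level $k$, and $T^i_k=0$ otherwise.

\subsection{Shapes and clusters}

A \emph{point} is an integer position together with a mark in $\{0,1,\dots\}$. Different points may share a position, and distances refer to positions. A finite set of points is \emph{$k$-linked} if its successive positions differ by at most $L_{k+1}$. The \emph{$k$-components} of a finite set are its maximal $k$-linked subsets.

Fix a type $i\in\{1,\dots,d\}$. We define shapes recursively. A \emph{$k$-shape} is a finite non-empty $k$-linked set $C$ with marks at most $k$, such that the $(k-1)$-components of its subset of points with marks less than $k$ are heavy $(k-1)$-shapes. These components are the \emph{parts} of $C$; a $0$-shape has none. The \emph{weight} of $C$ is
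\[
h_k(C)=\#\{\text{points of $C$ with mark }k\}+\sum_{\text{parts }C'}\big(h_{k-1}(C')-T^i_{k-1}\big).
\]
The shape is \emph{heavy} if $h_k(C)>T^i_k$, and \emph{light} otherwise. Weights are positive integers, so light $k$-shapes exist only for the active type. For integers $h>T\ge0$ we have $h\le(T+1)(h-T)$. Induction therefore gives
\begin{equation}\label{eq:size}
|C|\le Q_k\,h_k(C).
\end{equation}
In particular, a light $k$-shape has fewer than $L_k$ points and diameter at most $L_k^{13}$.

A \emph{configuration} $V$ is a set of points with finitely many of each mark. Let $E_0(V)$ consist of its points with mark 0. The $k$-components of $E_k(V)$ are the \emph{$k$-clusters}. Let $E_{k+1}(V)$ consist of the points of the heavy $k$-clusters and the points of $V$ with mark $k+1$. By induction, every $k$-cluster is a $k$-shape, and the parts of the $(k+1)$-clusters are exactly the heavy $k$-clusters.

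\begin{lemma}\label{lem:local}
Let $V'\subset V$. Then $E_k(V')\subset E_k(V)$. Put $R_0=0$ and $R_{k+1}=2L_k^{13}$. If $z\in E_k(V)$, and $V'$ contains all points of $V$ with mark at most $k$ within distance $R_k$ of $z$, then $z\in E_k(V')$.
\end{lemma}

\begin{proof}
We prove the inclusion by induction, together with the statement that the weight of a $k$-cluster of $V$ is at least the total weight of the $k$-clusters of $V'$ inside it. Both are clear for $k=0$. If a $k$-cluster $C$ of $V$ contains heavy $k$-clusters $C_1,\dots,C_s$ of $V'$, with $s\ge1$, then
\[
h_k(C)-T^i_k\ge\sum_l\big(h_k(C_l)-T^i_k\big)>0 .
\]
So $C$ is heavy, which gives the inclusion at level $k+1$. Summing over the parts of a $(k+1)$-cluster gives the statement on weights.

The last claim is clear at level 0, and at level $k+1$ if $z$ has mark $k+1$. Otherwise $z$ lies in a heavy $k$-cluster $C$ of $V$. Choose a $k$-linked subset $C_0\subset C$ that contains $z$ and has $\min\{|C|,L_k\}$ points. It lies within $L_k^{13}$ of $z$, and $L_k^{13}+R_k\le R_{k+1}$. By induction, $C_0\subset E_k(V')$. If $C_0=C$, then $C$ is also a $k$-cluster of $V'$. If not, the $k$-cluster of $z$ in $V'$ has at least $L_k$ points. In both cases that cluster is heavy.
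\end{proof}

For a finite set $C$ of points, let $\mu(C)$ be the product of $\pi_b$ over its points, where $b$ is the mark of the point.

\begin{lemma}\label{lem:sum}
For each type, $\sum_C|C|\,\mu(C)\le L_kL_{k+2}^{-3}$, where the sum runs over the $k$-shapes with leftmost position $0$.
\end{lemma}

\begin{proof}
Put $\alpha=4\cdot12^{d+2}$, $\alpha_k=\alpha+2^{-k}$ and $Z_k=\sum_C\mu(C)2^{\alpha_kh_k(C)}$, with the same range of summation. Let $m=m(k)$ be the last level below $k$ at which the type $i$ is active, or $m=0$ if there is none. Then $k-m\le d$. We show by induction that
\begin{equation}\label{eq:Z}
Z_k\le3^{k-m}L_m^{-\alpha}.
\end{equation}
This gives $Z_k\le3^dL_{k+2}^{-4}\le L_{k+2}^{-3}$, and the lemma follows from \eqref{eq:size}. To start with,
\[
Z_0\le\sum_{s\ge1}(2^{\alpha_0}\pi_0)^sL_1^{s-1}\le L_0^{-\alpha}.
\]

A $(k+1)$-shape of weight $h$ consists of $s\ge1$ pieces, each of which is a heavy $k$-shape or a single point with mark $k+1$. List the pieces by leftmost position, and let $g_1,\dots,g_{s-1}\ge0$ be the differences between successive leftmost positions. The shape is determined by these numbers and by the pieces up to translation. By \eqref{eq:size}, $\sum_lg_l\le L_kL_{k+2}h$. With $\beta=2^{-k-1}/(L_kL_{k+2})$ we thus have
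\[
2^{\alpha_{k+1}h}\le2^{\alpha_kh}\,2^{-\beta(g_1+\dots+g_{s-1})},\qquad \sum_{g\ge0}2^{-\beta g}\le\frac2\beta\le L_{k+2}^2 .
\]
Both $\mu$ and $2^{\alpha_kh}$ factorise over the pieces. Hence
\[
Z_{k+1}\le\sum_{s\ge1}Y^sL_{k+2}^{2(s-1)},\qquad Y=2^{\alpha_k}\pi_{k+1}+2^{-\alpha_kT^i_k}Z_k .
\]
The first term of $Y$ is at most $L_k^{-\alpha}/2$, and by induction $YL_{k+2}^2\le\frac12$. Therefore
\[
Z_{k+1}\le2Y\le L_k^{-\alpha}+2\cdot2^{-\alpha T^i_k}Z_k .
\]
If $i$ is active at level $k$, the right-hand side is at most $3L_k^{-\alpha}$, and $m(k+1)=k$. Otherwise it is at most $3^{k+1-m}L_m^{-\alpha}$, and $m(k+1)=m$. This proves \eqref{eq:Z}.
\end{proof}

\subsection{Gates}

Fix $N$ and replace each $D_j$ by $D_j\cap[1,N]$. For each $j$ we construct a configuration $V^j$, whose clusters are formed with type $j$, and we write $E^j_k=E_k(V^j)$. The points with mark 0 are the elements of $D_j$. Gates and points with higher marks are defined by a joint recursion.

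Every integer is a \emph{gate in $j$} for every $0$-shape. An integer $y$ is a gate in $j$ for a $(k+1)$-shape $C$, of any type, if
\begin{itemize}
\item[(G1)] no point of $E^j_k$ lies within distance $L_{k+1}$ of the translate $y+C$, and
\item[(G2)] every part of $C$ has a gate $y'$ in $j$ with $|y'-y|\le w_k$.
\end{itemize}
The configuration $V^j$ has a point with mark $k+1$ at $v$ if and only if $v\in w_k\Z$ and some light $k$-shape with leftmost position 0 has no gate in $j$ within distance $w_k$ of $v$.

By Lemma~\ref{lem:local} and induction, $V^j$ and $E^j_k$ increase with $D_j$, while the set of gates of a shape decreases. Moreover:
\begin{itemize}
\item[(D1)] whether $y$ is a gate for a $k$-shape $C$ depends only on $D_j$ within distance $2L_k$ of $y+C$;
\item[(D2)] whether $v$ carries a point with mark $k+1$ depends only on $D_j$ within distance $2L_k^{13}$ of $v$;
\item[(D3)] the points of $E^j_k$ at position $z$ depend only on $D_j$ within distance $L_k^2$ of $z$.
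\end{itemize}
Indeed, (D1) and (D3) are trivial for $k=0$. Statement (D1) implies (D2), because $L_k^{13}+w_k+2L_k\le2L_k^{13}$. With Lemma~\ref{lem:local}, this gives (D3) at level $k+1$, because $4L_k^{13}\le L_{k+1}^2$. Finally, (D1) holds at level $k+1$, because $\max\{L_{k+1}+L_k^2,\,w_k+2L_k\}\le2L_{k+1}$.

If $D_j$ is empty, then $V^j$ is empty and every integer is a gate. Hence the same induction shows, through (D2), that $V^j$ has finitely many points of each mark, as required. From (D3) we also obtain
\begin{equation}\label{eq:range}
E^j_k\subset[-L_k^2,\,N+L_k^2].
\end{equation}

Put $\lambda_k=\frac12+\sum_{l<k}3T_l/L_l$, so that $\frac12\le\lambda_k\le1$.

\begin{lemma}\label{lem:prob}
For all $j$ and $k$ the following statements hold.
\begin{itemize}
\item[(i)] $\p[C\subset V^j]\le\mu(C)$ for every finite set $C$ of points with marks at most $k$.
\item[(ii)] For every integer $z$, the probability that $E^j_k$ has a point within distance $L_{k+1}$ of $z$ is at most $L_{k+2}^{-2}$.
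\item[(iii)] For every $k$-shape $C$ of any type and every integer $y$, the probability that $y$ is a gate in $j$ for $C$ is at least $2^{-\lambda_kh_k(C)}$.
\end{itemize}
\end{lemma}

\begin{proof}
A point of $E^j_k$ lies in a $k$-shape contained in $V^j$. So (i) and Lemma~\ref{lem:sum} bound the probability in (ii) by $(2L_{k+1}+1)L_kL_{k+2}^{-3}\le L_{k+2}^{-2}$. Statements (i) and (iii) are clear for $k=0$. Assume all three statements up to level $k$.

\emph{Independent trials.} Let $C$ be a $k$-shape with $h_k(C)\le L_k$, so that $|C|\le L_k^2$. For a given $y$, the region in (D1) meets the corresponding region of $y'$ for at most $|C|^2(8L_k+1)\le9L_k^5$ values of $y'$. Among any $2w_k+1$ consecutive integers we can therefore choose greedily $L_k^5$ with disjoint regions. Hence, for every integer $y$,
\begin{equation}\label{eq:trials}
\p[C\text{ has no gate within $w_k$ of }y]\le\exp\big(-L_k^5\,2^{-\lambda_kh_k(C)}\big).
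\end{equation}

\emph{Statement (iii) at level $k+1$.} Let $C$ be a $(k+1)$-shape of type $i$, and let $C'$ be a part of it. Write $h'=h_k(C')$ and $e=h'-T^i_k\ge1$. We claim that
\begin{equation}\label{eq:part}
\p[C'\text{ has a gate within $w_k$ of }y]\ge2^{-(\lambda_k+2T_k/L_k)e}.
\end{equation}
If $h'>L_k$, then $e\ge L_k/2$, so $\lambda_kh'\le\lambda_ke+T_k\le(\lambda_k+2T_k/L_k)e$. The single trial at $y$ then gives \eqref{eq:part}. If $h'\le L_k$, put $q=2^{-\lambda_ke}\le2^{-1/2}$. Then $2^{-\lambda_kh'}\ge q/L_k$, and by \eqref{eq:trials} the probability is at least $1-\exp(-2q)\ge q$. This proves \eqref{eq:part}.

By (ii), condition (G1) holds at any given point of $C$ with probability at least $1-L_{k+2}^{-2}$, and $|C|\le L_kh_{k+1}(C)$. All these events are decreasing in $D_j$. Decreasing events are positively correlated under a product measure \cite{Ha}, so we may multiply the bounds. The numbers $e$ sum to at most $h=h_{k+1}(C)$. Thus $y$ is a gate with probability at least
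\[
(1-L_{k+2}^{-2})^{L_kh}\;2^{-(\lambda_k+2T_k/L_k)h}\ge2^{-\lambda_{k+1}h}.
\]

\emph{Statement (i) at level $k+1$.} A light $k$-shape with leftmost position 0 has fewer than $L_k$ points, chosen among $(k+1)(L_k^{13}+1)$ possibilities. So there are at most $\exp(L_k^2)$ such shapes. For each of them the right-hand side of \eqref{eq:trials} is at most $\exp(-L_k^4)$. A given point with mark $k+1$ therefore belongs to $V^j$ with probability at most $\exp(-L_k^4/2)$.

By (D2), these events are independent for positions $v\in w_k\Z$ with $v/w_k$ in one residue class modulo $5L_k^2$. Taking the most frequent class, we see that $s$ given points with mark $k+1$ all belong to $V^j$ with probability at most
\[
\exp(-sL_k^2/10)\le\pi_{k+1}^{\,2^{k+2}s}.
\]
Let $C_b$ be the set of points of $C$ with mark $b$. We have shown that $\p[C_b\subset V^j]\le\mu(C_b)^{2^{b+1}}$ for $b=k+1$. The same argument applies for $1\le b\le k$, and the bound holds for $b=0$ by the choice of $\varepsilon(d,\sigma)$. Since $\sum_b2^{-b-1}\le1$,
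\[
\p[C\subset V^j]\le\min_b\p[C_b\subset V^j]\le\prod_b\p[C_b\subset V^j]^{2^{-b-1}}\le\mu(C).\qedhere
\]
\end{proof}

\subsection{Construction of the clock}

By Lemma~\ref{lem:prob}(ii), the following event has probability at least $1-2d\sum_kL_{k+2}^{-2}\ge1-\sigma$: for all $j$ and $k$, no point of $E^j_k$ lies within distance $L_{k+1}$ of $0$ or of $N$. We work on this event.

Consider maps $x:\mathbb R\to\mathbb R^d$ with $x(0)=0$ and $x(N)=(N,\dots,N)$, such that each $x_i(t)-t$ is Lipschitz with constant $20/L_k$. All speeds then lie between $\frac12$ and 2. For a cluster $C$ of $V^i$, let $J_C$ be the time interval in which $x_i$ runs through the convex hull of $C$. We say that such a map \emph{fits level $k$} if, for every $i$, every $k$-cluster $C$ of $V^i$ and every $j\ne i$, the difference $x_j-x_i$ is constant on $J_C$ and is a gate in $j$ for $C$.

By \eqref{eq:range}, all $E^j_k$ are empty for large $k$, and $x(t)=(t,\dots,t)$ fits such a level. Suppose that $x$ fits level $k+1$. We modify it in three steps so that it fits level $k$.

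\medskip\noindent\emph{Step 1: the intervals $J_C$ of the $k$-clusters of all the $V^i$ are at distance at least $L_{k+1}/2$ from each other, from $0$ and from $N$.}

Two $k$-linked sets at distance more than $L_{k+1}$ have hulls at distance more than $L_{k+1}$. This settles the claim for two clusters of the same $V^i$, and for the times $0$ and $N$. Now let $C$ belong to $V^i$ and $C'$ to $V^j$, with $i\ne j$. Only one index is active, so we may assume that $C$ is heavy. It is then a part of a $(k+1)$-cluster, and $x_j=x_i+y$ on $J_C$ for a gate $y$ of that cluster. By (G1), the sets $y+C$ and $C'$ are at distance more than $L_{k+1}$. Their hulls are $x_j(J_C)$ and $x_j(J_{C'})$, and the claim follows.

\medskip\noindent\emph{Step 2: for every $k$-cluster $C$ of $V^i$ and every $j\ne i$, there is a gate $y_j$ in $j$ for $C$ such that $|x_j-x_i-y_j|\le3w_k$ on $J_C$.}

For heavy $C$ this follows from (G2). Let $C$ be light, let $z$ be its leftmost position, and let $x_i(t)=z$. Choose $v\in w_k\Z$ with $|x_j(t)-v|\le w_k$, and let $x_j(t')=v$. Then $|x_i(t')-z|\le4w_k<L_{k+1}$.

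Suppose that $V^j$ had a point with mark $k+1$ at $v$. This point would belong to a $(k+1)$-cluster, and $x_i(t')-v$ would be a gate in $i$ for that cluster. By (G1), $x_i(t')$ would be at distance more than $L_{k+1}$ from $E^i_k$. This is impossible, because $E^i_k$ has a point at $z$.

Hence the light shape $C-z$ has a gate $y$ in $j$ with $|y-v|\le w_k$. Then $y_j=y-z$ is a gate for $C$, and $|x_j(t)-x_i(t)-y_j|\le2w_k$. The interval $J_C$ has length at most $2L_k^{13}$. On it, $x_j-x_i$ varies by at most $2L_k^{13}\cdot40/L_{k+1}=80L_k\le w_k$, which completes the step.

\medskip\noindent\emph{Step 3: the modification.}

For each $k$-cluster $C$ of $V^i$, put $\tilde x_i=x_i$ and $\tilde x_j=x_i+y_j$ on $J_C$, for all $j\ne i$. Put $\tilde x=x$ at the times $0$ and $N$. Extend $\tilde x-x$ linearly to the bounded gaps and by constants to the two unbounded ones. On the intervals $J_C$, each $\tilde x_j(t)-t$ is Lipschitz with constant $20/L_{k+1}$. In the gaps, Steps 1 and 2 give the constant
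\[
\frac{20}{L_{k+1}}+\frac{6w_k}{L_{k+1}/2}=\frac{20}{L_{k+1}}+\frac{12}{L_k}\le\frac{20}{L_k}.
\]
The intervals $J_C$ are the same for $\tilde x$ as for $x$. Thus $\tilde x$ fits level $k$.

\medskip
We arrive at a map that fits level 0. Since $20/L_0\le\sigma$, its restriction to $[0,\infty)$ is a $\sigma$-clock. Gates are integers, so (S1) holds. Step 1 with $k=0$ gives (S2), because $L_1/2\ge1/\sigma$. This proves part (a).

For part (b), return to the untruncated sets. The events that some $\sigma$-clock separates the sets $D_i\cap[1,N]$ decrease in $N$, so their intersection has probability at least $1-\sigma$. The $\sigma$-clocks form a compact family under locally uniform convergence, and the times $x_i^{-1}(z)$ depend continuously on the clock. Conditions (S1) and (S2) therefore pass to limits, and the intersection is the event that one clock separates the full sets $D_i$. The event in (b) contains it and is a tail event, so it has probability one. \qed

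\section{Proof of Theorem~\ref{th:single}}\label{app:single}

The lower bound was shown in Section~\ref{s:single}. For the upper bound, fix an integer $d\ge20$, put $\delta=1/d$, and divide $r=dg$ carousels into $d$ groups of $g$.

Give the $k$-th order of a carousel a \emph{stamp}, equal to $k\delta$ plus the sum of the first $k$ preparation times of that carousel. The stamps of a carousel form a non-lattice renewal process with increments in $[\delta,1]$ and mean increment $a=\frac14+\delta$. Divide $[0,\infty)$ into half-open \emph{cells} of length $\delta^2$. A cell holds at most one stamp of each carousel. By Blackwell's renewal theorem there is an integer $K\ge2$ such that, for all $u\ge K-1$, the interval $[u,u+\delta^2)$ holds a stamp of a given carousel with probability at least $(1-\delta)\delta^2/a$.

For $m\ge3$, call the block $[(m-1)K,mK)$ \emph{poor} for a group if one of its cells holds fewer than $(1-2\delta)g\delta^2/a$ stamps of that group. Let $X_m$ be the indicator of this event, and put $X_1=X_2=0$. Condition on the stamps of each carousel up to and including the first one that is at least $(m-2)K$. That stamp is at most $(m-2)K+1$, and the conditioning determines $X_1,\dots,X_{m-2}$. The carousels remain independent, so Hoeffding's inequality gives
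\[
\p[X_m=1\mid X_1,\dots,X_{m-2}]\le K\delta^{-2}\exp(-2g\delta^6/a^2)=:\rho^2 .
\]
Take $g$ so large that $2\rho\le\min\{\frac12,\varepsilon(d,\delta)\}$.

We dominate $(X_m)$ by an independent sequence, following the method of \cite{LSS}. Let the $Y_m$ be i.i.d.\ Bernoulli variables with mean $\rho$, independent of everything else, and put $X'_m=\max\{X_m,Y_m\}$. We claim that $\p[X'_m=1\mid X'_1,\dots,X'_{m-1}]\le2\rho$. This is clear for $m\le2$. By induction, each value of $X'_{m-1}$ has probability at least $\rho$ given $X'_1,\dots,X'_{m-2}$. Hence $\p[X_m=1\mid X'_1,\dots,X'_{m-1}]\le\rho^2/\rho$, and the claim follows.

We may therefore assume that the indices of the poor blocks of group $i$ lie in a set $D_i$, where $D_1,\dots,D_d$ satisfy the hypothesis of Theorem~\ref{th:sep} with $\sigma=\delta$. Let $x$ be a clock given by part (b). Assign to an order of group $i$ with stamp $u$ the \emph{rank} $x_i^{-1}(u/K)$. Pick all orders by increasing rank, breaking ties arbitrarily.

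Consider two consecutive orders of one carousel, with ranks $t<t'$ and with preparation time $B$ between them. Then
\[
\frac{B+\delta}{K(1+\delta)}\le t'-t\le1 .
\]
During $(t,t')$, each function $Kx_j$ runs through an interval of length at least $(1-2\delta)(B+\delta)$. This interval contains at least
\[
(1-2\delta)(B+\delta)\delta^{-2}-2\ge(1-4\delta)(B+\delta)\delta^{-2}
\]
whole cells. If it meets a block that is poor for group $j$, then $x_j$ takes a value in $D_j$ at some time in $[t,t+3]$. For large $t$, condition (S2) allows this for at most one group.

Leave out that group and the group of the carousel itself. Counting stamps in the remaining groups, we find that the number of orders picked between the two orders is at least
\[
(d-2)\cdot(1-4\delta)\frac{B+\delta}{\delta^2}\cdot(1-2\delta)\frac{g\delta^2}{a}\ \ge\ (1-8\delta)\frac{rB}{a}.
\]
Each of them has work $p$. By \eqref{eq:nowait}, the picker is saturated if $(1-8\delta)rp\ge a$.

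Choose $g=\lceil a/((1-8\delta)dp)\rceil$. For small $p$ this is as large as was required above. Hence
\[
\limsup_{p\downarrow0}\,p\,r^*\le\frac{\frac14+\delta}{1-8\delta},
\]
and letting $d\to\infty$ completes the proof. \qed

\end{document}
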